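# A Fully Polynomial Scheme for Water Distribution Network Design with a Hydraulic Tolerance on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Smith (1997) gave a branch-and-bound algorithm for least cost pipe network design that reaches a global optimum in the limit. For the same model, we give an algorithm that has the same limiting property and an explicit complexity bound. If the network has $m$ links, treewidth $w$, $K$ pipe diameters, and data of at most $\Lambda\ge\log_2 m$ bits each, the algorithm uses $mK^2(w\Lambda/\varepsilon)^{O(w)}$ arithmetic operations, whatever the number of loops. It either proves infeasibility or returns a design that costs no more than the optimum. This design meets the demands exactly. It satisfies the head-loss equations and flow limits to a relative tolerance $\varepsilon$ (with a small absolute allowance near zero), and the head limits to within $\varepsilon$ times the head range. The guarantee on the heads can also be obtained for the true steady state of the design, within the same bound. For a single source, with neither flow limits nor upper head limits imposed, this yields an exactly feasible design with an additive cost guarantee. Under the Exponential Time Hypothesis, the exponent $O(w)$ cannot be reduced to $o(w)$.

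**Key words:** Water distribution systems, network design, global optimization, approximation scheme, treewidth.

## 1. Introduction

The designer of a water distribution system must size its pipes and set the heads at its sources so that the demands are met, at acceptable pressures and least cost. When the network has loops, the demands do not determine the flows. The head-loss equations then make the problem nonconvex, and local methods give no measure of their distance from the optimum.

Alperovits and Shamir (1977) introduced a successive linear programming heuristic for this problem, and Eiger *et al.* (1994) gave a global method. Sherali and Smith (1997) combined an arc-based model with a Reformulation-Linearization Technique. Their main result (Proposition 4 of that paper) is that the resulting branch-and-bound algorithm either stops at an optimum, or generates infinite branches whose accumulation points are optimal. Sherali *et al.* (1998, 2001) tightened the relaxations and used a spanning tree to select the branching variables. Raghunathan (2013) and Tasseff *et al.* (2020) developed exact methods for the variant with one diameter per link. We know of no polynomial bound for any of these procedures on looped networks.

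Complexity guarantees exist for related problems. Chan *et al.* (2019) give an approximation scheme for series-parallel networks with a linear loss law, one source and one sink; see also Klimm *et al.* (2026) on potential-based flows. Dvijotham *et al.* (2016) use interval dynamic programming for power flow on trees.

The closest result is that of Bienstock and Muñoz (2018), who approximate polynomial optimization problems on networks of treewidth $w$ by linear programs whose size grows as $\varepsilon^{-O(w)}$. Once the variables are scaled to $[0,1]$, each constraint may be violated by $\varepsilon$ times the 1-norm of its coefficients. In a pipe network whose flow bounds equal the total demand, this lets every node create an $\varepsilon$-fraction of all the water. Hence $1/\varepsilon$ must exceed the ratio of the total demand to the smallest positive demand. That ratio is at least the number of consumers and can be exponential in the input length, and their bound raises it to the power $O(w)$.

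The present paper obtains a bound in which the magnitudes of the data enter only through their logarithms, and in which the demands are met exactly. Our results are the following.

* With $mK^2(w\Lambda/\varepsilon)^{O(w)}$ operations, we prove infeasibility or find a design that is $\varepsilon$-feasible in the sense of (2) below and costs at most the optimum. As $\varepsilon\to0$, we recover the convergence property of Sherali and Smith (Proposition 4). For fixed $w$, the bound is polynomial in the input length and $1/\varepsilon$. If also $K$ and $\varepsilon$ are fixed and $\Lambda=O(\log m)$, it is $m(\log m)^{O(1)}$.
* Within the same bound, the *true* steady state of the design can be made to respect the head limits up to $\varepsilon$ times the head range. With one source, and neither flow limits nor upper head limits imposed, a small extra elevation gives exact feasibility (Proposition 6).
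* Even for one source and two diameters, the exponent cannot be $o(w)$ under the Exponential Time Hypothesis (ETH), and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = NP (Proposition 7).

The algorithm partitions the boundary conditions of subnetworks, instead of the space of all flows. Rounding along a decomposition of logarithmic depth is an idea used by Lampis (2014). Here, however, boundary flows and heads cannot be rounded one at a time, since a small difference between two large values may be decisive. We therefore let each partial design choose its own grid, fitted to the errors that it can absorb. The grid is derived from terminal cut values, as used by Hagerup *et al.* (1998), and from spanning trees in the manner of Gomory and Hu (1961).

Section 2 states the model, and Section 3 constructs a relaxation. Section 4 gives the algorithm and the main result. Section 5 treats the true steady state, Section 6 gives the lower bounds, and Section 7 concludes.

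## 2. Model Formulation

We use the following notation.

* $G=(N,A)$: a connected network with $m\ge1$ links, each having a reference orientation, and with treewidth $w$.
* $S\neq\emptyset$ and $D=N-S$: the source and demand nodes, with supply rates $b_i$, where $b_i\le0$ on $D$.
* $q_a$: the signed flow on link $a$. The outflow minus the inflow at node $i$ is $\operatorname{div}q(i)$.
* $h_i$: the total head at node $i$. For $a=(i,j)$ we write $\nabla h_a=h_i-h_j$, and likewise for other functions on the nodes.
* $x_{ak}$: the length of new pipe of diameter $k\in\{1,\dots,K\}$ in link $a$, at unit cost $c_{ak}$. The length to be built is $L_a\ge0$.
* $r_a(x)=\rho_{a0}+\sum_k\rho_{ak}x_{ak}>0$: the resistance of link $a$. Here $\rho_{ak}>0$, and $\rho_{a0}\ge0$ accounts for retained segments.
* $y_i$: the elevation added to the fixed head $F_i$ of source $i$, at unit cost $c_i\ge0$.
* $\psi(q)=q|q|^{e-1}$: the loss law, where $e\in[1,2]$ is a fixed rational number such as 1.852 or 2.

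The network optimization problem is

$$\textbf{NOP}:\quad\text{Minimize }\ \sum_{a\in A}\sum_{k=1}^K c_{ak}x_{ak}+\sum_{i\in S}c_iy_i$$

subject to

$$\operatorname{div}q(i)=b_i\quad(i\in D),\tag{1a}$$

$$\sum_kx_{ak}=L_a\quad(a\in A),\qquad x\ge0,\qquad 0\le y_i\le y_i^U\quad(i\in S),\tag{1b}$$

$$\nabla h_a=r_a(x)\psi(q_a)\quad(a\in A),\tag{1c}$$

$$H_{iL}\le h_i\le H_{iU}\quad(i\in D),\qquad H_{iL}\le h_i\le F_i+y_i\quad(i\in S),\tag{1d}$$

$$q_a^L\le q_a\le q_a^U\quad(a\in A),\qquad\operatorname{div}q(i)\le b_i\quad(i\in S).\tag{1e}$$

Its optimal value is denoted by $\nu$, with $\nu=\infty$ if it is infeasible.

REMARK 1 (*Relation to the Arc-Based Model*). This is Problem NOP($\Omega$) of Sherali and Smith (1997), with opposite arcs merged into one signed flow. A one-way link, as in their equation (3b), has $q_a^L\ge0$. We have added a lower head limit at each source. When links only leave the sources, the smallest limit at a demand node is a valid choice. In general, a valid limit follows from (1c) and the flow limits. □

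Put $H_{iU}=F_i+y_i^U$ for $i\in S$. We assume that no lower limit exceeds its upper limit, and choose the datum so that $\min_iH_{iL}=0$. The *head range* is $\Delta=\max_iH_{iU}$, assumed positive. Let $\Lambda\ge\max\{2,\log_2m\}$ be an integer such that every input number is rational, with numerator and denominator of at most $\Lambda$ bits. Put $\omega=2^{-\Lambda}\le1/m$.

For $0<\varepsilon<1$, a point $(x,y,q,h)$ is **$\varepsilon$-feasible** if it satisfies (1a) and (1b) exactly, and

$$|\nabla h_a-r_a(x)\psi(q_a)|\le\varepsilon\,\big(r_a(x)|q_a|^e+\omega\Delta\big)\quad(a\in A),\tag{2a}$$

$$\text{no limit in (1d) is violated by more than }\varepsilon\Delta,\tag{2b}$$

$$\text{no limit }\beta\text{ in (1e) is violated by more than }\varepsilon(|\beta|+\omega).\tag{2c}$$

Thus the error in each link is measured against that link's own head loss, as an error in its roughness would be. The allowance $\omega$ can be reduced by increasing $\Lambda$.

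## 3. Design of an Interval Selection Relaxation

Add a ground node $0$ with $h_0=0$, and an edge $(i,0)$ for each $i\in N$. Let $A^+$ be the enlarged edge set. The edge $(i,0)$ carries the net withdrawal at $i$, and its head drop is $h_i$. Flows in $G$ thereby become circulations on $A^+$.

An *option* for an edge consists of a price, two *scales* $u\ge0$ and $v>0$, and two closed intervals $I\subseteq[-u,u]$ and $J\subseteq[-v,v]$. A *selection* $\sigma$ picks one option for each edge, and its price is the sum of their prices. For $\gamma\ge0$, a *$\gamma$-realization* of $\sigma$ is a circulation $q$, together with heads $h$, such that on every edge

$$q_a\in I_a+\gamma[-u_a,u_a],\qquad\nabla h_a\in J_a+\gamma[-v_a,v_a].\tag{3}$$

### Generation of Options

Let $\eta$ be the largest power of two not exceeding $\varepsilon/100$. Write $\lceil z\rceil_2$ for the least power of two that is at least $z$, with $\lceil0\rceil_2=0$. Let $r_{\max}$ be the largest attainable resistance of any link. Let $\tau$ be the largest power of two with $\tau\le\eta\omega$ and $r_{\max}\tau\le\eta\omega\Delta$.

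Cut each interval $[2^k,2^{k+1}]$, $k\in\mathbb Z$, into $1/\eta$ equal *elementary intervals*. An elementary interval $[\alpha,\alpha']$ has $\alpha'\le(1+\eta)\alpha$. The *flow classes* are:

* the interval $[-\tau,\tau]$, with scale $\tau$;
* the intervals $\pm[\alpha,\alpha']$, for elementary $[\alpha,\alpha']\subseteq[\tau,4^\Lambda]$, with scale $\lceil\alpha'\rceil_2\le2\alpha$.

They cover all feasible flow values on $A^+$.

**Links.** Link $a$ has one option for each flow class meeting $[q_a^L,q_a^U]$ and each elementary interval $[r,r']$ containing an attainable resistance of $a$. The interval $I$ is the intersection of the class with $[q_a^L,q_a^U]$, and $u$ is the scale of the class. We attach to the option a cheapest design of the link having resistance in $[r,r']$, and take its cost as the price. This linear program has an optimum that uses at most two diameters.

For the class $[-\tau,\tau]$, put $v=\lceil\eta\omega\Delta\rceil_2$ and $J=[-v,v]$. For a positive class $[\alpha,\alpha']$, put $\Phi=r\alpha^e$, and find by bisection a rational interval $J$ with

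$$[\Phi,(1+\eta)^3\Phi]\subseteq J\subseteq[(1-\eta)\Phi,(1+5\eta)\Phi].\tag{4}$$

Put $v=\lceil\max J\rceil_2\le3\Phi$. For a negative class, reverse the signs.

**Demand nodes.** The edge $(i,0)$ has one option, of price zero, with $I=\{-b_i\}$, $u=\lceil-b_i\rceil_2$, $J=[H_{iL},H_{iU}]$ and $v=\lceil\Delta\rceil_2$.

**Sources.** Cut $[H_{iL},H_{iU}]$ into $1/\eta$ equal intervals. The edge $(i,0)$ has one option for each such interval $J$ and each flow class meeting $[-b_i,\infty)$. The interval $I$ is this intersection, $u$ is the scale of the class, and $v=\lceil\Delta\rceil_2$. We attach the elevation $y_i=\max\{0,\min J-F_i\}$, at price $c_iy_i$.

Each edge has $(\Lambda/\varepsilon)^{O(1)}$ options, which can be generated in $K^2(\Lambda/\varepsilon)^{O(1)}$ operations. For some $R=O(\Lambda+\log(1/\varepsilon))$, all interval endpoints have $O(R)$ bits, and all nonzero scales lie in $[2^{-R},2^R]$.

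PROPOSITION 1. *(a) Every feasible point of* NOP *gives a $0$-realization of some selection whose price is at most the cost of the point.*

*(b) If a selection has an $\eta$-realization, then its attached design $(x,y)$ extends to an $\varepsilon$-feasible point whose cost is the price of the selection. The flows and heads can be found by one maximum flow and one shortest path computation.*

*Proof.* (a) Choose options that contain the given flows, resistances and source heads. If $|q_a|\le\tau$, then $|\nabla h_a|\le r_{\max}\tau\le\eta\omega\Delta$. For the other classes, $\nabla h_a\in J_a$ by (4), since $e\le2$. The attached link designs are cheapest for their resistance intervals. At a source, the given elevation is at least $\max\{0,h_i-F_i\}$, and hence at least the attached one.

(b) Let $(q',h)$ be an $\eta$-realization. We first restore the demands. The edge $(i,0)$ of a demand node carries between $1-2\eta$ and $1+2\eta$ times its demand. Decompose $q'$ into simple cycles that follow the direction of flow. Each cycle enters node $0$ at most once, and so uses at most one such edge. For each node with positive demand, multiply the cycles that use its edge by the factor that makes this demand exact. These factors lie in $[1-3\eta,1+3\eta]$. The resulting circulation $q$ satisfies $|q_a-q'_a|\le3\eta|q_a'|\le4\eta u_a$. Hence

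$$q\text{ meets all demands exactly, and }q_a\in I_a+5\eta[-u_a,u_a]\text{ for all }a\in A^+.\tag{5}$$

Finding a circulation that satisfies (5) is a maximum flow problem. Finding heads that satisfy (3) with $\gamma=\eta$ is a shortest path problem. We verify (2) for any such pair.

On a link of positive class, $(1-10\eta)\alpha\le q_a\le(1+11\eta)\alpha$. Since $\eta\le0.01$, we obtain

$$r_a(x)q_a^e\in[1-20\eta,\,1+25\eta]\,\Phi,\qquad\nabla h_a\in[1-4\eta,\,1+8\eta]\,\Phi.$$

These values differ by at most $29\eta\Phi\le37\eta\,r_a(x)q_a^e$. Negative classes are symmetric. For the class $[-\tau,\tau]$, we have $r_a(x)|q_a|^e\le2r_{\max}\tau\le2\eta\omega\Delta$ and $|\nabla h_a|\le3\eta\omega\Delta$. This proves (2a).

Every $h_i$ is within $2\eta\Delta$ of its interval $J$. At a source, this gives $h_i\le\min J+3\eta\Delta\le F_i+y_i+3\eta\Delta$. This proves (2b).

Finally, the points of $I_a$ obey the limits (1e). A violated limit $\beta$ therefore lies between $q_a$ and $I_a$, and the violation is at most $5\eta u_a$. For the class $[-\tau,\tau]$, this is at most $\varepsilon\omega$. Otherwise $|\beta|\ge(1-10\eta)\alpha$, and the violation is at most $10\eta\alpha\le12\eta|\beta|$. This proves (2c). □

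## 4. Partitioning Algorithm

We now seek a selection that has an $\eta$-realization and is no dearer than any selection having a $0$-realization.

### Clusters and Traces

A tree decomposition of $G$ of width at most $2w+1$ can be found in time $2^{O(w)}|N|$ (Korhonen, 2021). A decomposition of width $k$ can be converted, in time $k^{O(1)}|N|$, into a rooted binary one of width at most $3k+2$ and depth $O(\log|N|)$ (Bodlaender and Hagerup, 1998).

Apply both results, and assign each edge of $A^+$ to a bag that contains its ends other than $0$. Hang the edges assigned to each bag below it, as the leaves of a balanced binary tree. Split tree nodes having three children, delete subtrees containing no edge, and suppress tree nodes having one child. The result is a binary tree with leaf set $A^+$, whose $O(m)$ nodes we call *clusters*. Leaves have height 1, and the root has height $\ell^*=O(\Lambda)$.

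For a cluster $t$, let $A_t$ be the set of edges below it, and let $N_t$ consist of their ends and of node $0$. The *boundary* $X_t$ consists of node $0$ and the nodes that meet both $A_t$ and $A^+-A_t$. Apart from node $0$, it lies in one bag. Hence $|X_t|\le p$, where we set

$$p=6w+7,\qquad\delta=\eta/\ell^*.$$

A *state* of $t$ consists of flows $q$ on $A_t$, conserved on $N_t-X_t$, and heads $h$ on $N_t$ with $h_0=0$. Its *trace* $(f,g)$ is the restriction of $(\operatorname{div}q,h)$ to $X_t$, the divergence being taken over $A_t$. Traces lie in the space

$$Z_t=\Big\{(f,g)\in\mathbb R^{X_t}\times\mathbb R^{X_t}:\ \sum_i f_i=0,\ g_0=0\Big\}.$$

A $\gamma$-realization of a selection on $A_t$ is a state that satisfies (3) on $A_t$.

Suppose that $t$ has children $1$ and $2$. Then $N_1\cap N_2=X_1\cap X_2$ and $X_t\subseteq X_1\cup X_2$. For $C_1\subseteq Z_1$ and $C_2\subseteq Z_2$, let $C_1\oplus C_2$ be the set of $(f,g)\in Z_t$ for which there exist $(f',g')\in C_1$ and $(f'',g'')\in C_2$ such that

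* $g$, $g'$ and $g''$ agree wherever two of them are defined, and
* $f=f'+f''$ on $X_1\cup X_2$, each vector being extended by zeros.

Two states of the children with traces $(f',g')$ and $(f'',g'')$ then combine into a state of $t$ with trace $(f,g)$. Every state of $t$ arises in this way from its restrictions to the children.

### Grids Fitted to a Selection

Fix a selection $\sigma$ on $A_t$, and regard $(N_t,A_t)$ as undirected. For distinct $i,j\in X_t$, let $\mu(i,j)$ be the maximum flow value between them under the capacities $u_a$. Let $d(\cdot,\cdot)$ be the distance under the lengths $v_a$, possibly infinite. In the complete graph on $X_t$, take a maximum spanning tree $T_f$ for $\mu$ and a minimum spanning tree $T_g$ for $d$. Orient both trees toward node $0$.

For $s=(i,j)\in T_f$, let $f^s$ be the sum of $f$ over the component of $T_f-s$ containing $i$. For $s=(i,j)\in T_g$, let $g^s=g_i-g_j$. These quantities form a linear coordinate system on $Z_t$.

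PROPOSITION 2. *(a) The trace of a $1$-realization of $\sigma$ satisfies $|f^s|\le2p^2\mu(s)$ for $s\in T_f$, and $|g^s|\le2d(s)$ for $s\in T_g$.*

*(b) Suppose that $(f,g)\in Z_t$ satisfies $|f^s|\le\delta\mu(s)/p$ for $s\in T_f$, and $|g^s|\le\delta d(s)/p$ for $s\in T_g$. Then $(f,g)$ is the trace of a state with $|q_a|\le\delta u_a$ and $|\nabla h_a|\le\delta v_a$ for all $a\in A_t$.*

*Proof.* By the optimality of the trees, every edge $s$ on the $T_f$-path between $i$ and $j$ has $\mu(s)\ge\mu(i,j)$. Likewise, every edge $s$ on the $T_g$-path has $d(s)\le d(i,j)$.

(a) A $1$-realization has $|q_a|\le2u_a$ and $|\nabla h_a|\le2v_a$. The latter bound gives the claim for $g^s$. Decompose $q$, following the direction of flow, into cycles and paths between boundary nodes. The paths from $i$ to $j$ carry at most $2\mu(i,j)$ in total. Now $f^s$ is a signed sum of these totals over the ordered pairs that $s$ separates. There are at most $p^2$ such pairs, and each has $\mu(i,j)\le\mu(s)$.

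(b) For each $s=(i,j)\in T_f$, send $f^s$ units from $i$ to $j$ by scaling a maximum flow. This uses at most $\delta u_a/p$ on edge $a$. There are fewer than $p$ such flows, and their sum has divergence $f$.

Summing along $T_g$ gives $|g_i-g_j|\le\delta d(i,j)$ for all $i,j\in X_t$. Following McShane (1934), put

$$h_j=\min_{i\in X_t}\{g_i+\delta d(i,j)\},$$

with $h=0$ on any component that misses $X_t$. Then $h$ extends $g$, and $|\nabla h_a|\le\delta v_a$. □

Round $\mu(s)$ and $d(s)$ down to powers of two, $\hat\mu(s)$ and $\hat d(s)$, leaving $0$ and $\infty$ unchanged. The two trees, together with these rounded values, form the *frame* of $\sigma$. A *cell* of a frame is a subset of $Z_t$ of the form

$$f^s\in[k_s,k_s+1]\,\frac{\delta\hat\mu(s)}p\quad(s\in T_f),\qquad g^s\in[k'_s,k'_s+1]\,\frac{\delta\hat d(s)}p\quad(s\in T_g),\tag{6}$$

where $k_s$ and $k_s'$ are integers in $[-4p^3/\delta,\,4p^3/\delta)$. A coordinate with $\hat d(s)=\infty$ is left free.

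By Proposition 2(a), the cells of the frame of $\sigma$ cover the traces of all $1$-realizations of $\sigma$. The difference of two points in one such cell satisfies the hypothesis of Proposition 2(b).

### Statement of the Algorithm

**Initialization Step.** Generate the options and the clusters. Apply Steps 1–3 to each cluster $t$, treating children before parents. These steps produce a list of *records* $(C,\sigma)$, where $\sigma$ is a selection on $A_t$ and $C$ is a cell of its frame.

**Step 1. Combination Step.** If $t$ is a leaf, form a *candidate* $(P,\sigma)$ for each option $\sigma$, where $P$ is the set of traces of its $0$-realizations. Otherwise, form the candidate $(C_1\oplus C_2,\ \sigma_1\cup\sigma_2)$ for each pair of records $(C_1,\sigma_1)$ and $(C_2,\sigma_2)$ of the two children.

**Step 2. Partitioning Step.** For each candidate $(P,\sigma)$, compute the frame of $\sigma$. List $(C,\sigma)$ for every cell $C$ of this frame that meets $P$.

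**Step 3. Fathoming Step.** Among listed pairs having the same frame and the same cell, retain one of least price as a record.

**Termination Step.** The root has boundary $\{0\}$, and so has at most one record. If it has none, declare NOP infeasible. Otherwise, return the design attached to the selection in that record.

PROPOSITION 3. *Let $t$ be a cluster of height $\ell$.*

*(a) For each record $(C,\sigma)$ of $t$, every point of $C$ is the trace of an $\ell\delta$-realization of $\sigma$.*

*(b) Let $z$ be the trace of a $0$-realization of a selection $\sigma^*$ on $A_t$. Then $t$ has a record $(C,\sigma)$ such that $z\in C$ and $\sigma$ is no dearer than $\sigma^*$.*

*Proof.* We use induction on $\ell$. First note that

$$\text{for each candidate }(P,\sigma),\text{ every point of }P\text{ is the trace of an }(\ell-1)\delta\text{-realization of }\sigma.\tag{7}$$

At a leaf, this is the definition of $P$. Elsewhere, it follows by combining the realizations that (a) provides for the children.

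(a) Let the record come from the candidate $(P,\sigma)$. Take $z^0\in C\cap P$ and any $z\in C$. Realize $z^0$ by (7), and add the state that Proposition 2(b) provides for $z-z^0$. The sum is an $\ell\delta$-realization with trace $z$.

(b) There is a candidate $(P,\sigma')$ such that $z\in P$ and $\sigma'$ is no dearer than $\sigma^*$. At a leaf, take $\sigma'=\sigma^*$. Elsewhere, restrict the realization to the children and apply (b) to each.

By (7), $z$ is the trace of a $1$-realization of $\sigma'$. It therefore lies in some cell $C$ of the frame of $\sigma'$. This cell meets $P$, so $(C,\sigma')$ is listed in Step 2. The record retained for this frame and cell has the required properties. □

The proof never compares the frame of $\sigma'$ with that of $\sigma^*$. This is why the factors of $p$ lost in Proposition 2 do not compound from one level to the next. We can now state the main result.

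PROPOSITION 4 (*Complexity and Convergence Result*). *Let $0<\varepsilon<1$.*

*(a) The algorithm either correctly declares* NOP *infeasible, or returns a design $(x,y)$ of cost at most $\nu$ that extends to an $\varepsilon$-feasible point $(x,y,q,h)$.*

*(b) It performs*

$$mK^2\,(w\Lambda/\varepsilon)^{O(w)}\tag{8}$$

*arithmetic operations on rational numbers of polynomial length. The vectors $q$ and $h$ require one further maximum flow and one shortest path computation.*

*(c) Let the algorithm be run for a sequence of tolerances tending to zero. If* NOP *is feasible, the returned costs are lower bounds that converge to $\nu$, and every accumulation point of the returned points solves* NOP. *If* NOP *is infeasible, all but finitely many runs declare it so.*

*Proof.* (a) If NOP is feasible, Propositions 1(a) and 3(b) give a record at the root of price at most $\nu$. By Proposition 3(a), the selection in any record at the root has an $\eta$-realization, because $\ell^*\delta=\eta$. Now apply Proposition 1(b).

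(b) The nonzero finite values of $\mu$ and $d$ lie in $[2^{-R},|A^+|2^R]$, so they have $O(R)$ possible roundings. A cluster thus has at most $p^{2p}\,O(R)^{2p}$ frames, each with at most $(8p^3/\delta)^{2p}$ cells. Since $1/\delta=O(\Lambda/\varepsilon)$, the numbers of cells, records and candidates per cluster are all $(w\Lambda/\varepsilon)^{O(w)}$. Each test in Step 2 is a linear program with $O(p)$ variables and constraints, whose coefficients have $O(R+\log p)$ bits.

It remains to compute frames without examining the whole cluster. A record stores its price and pointers to the two records, or the option, from which it came. It also stores the exact distances on $X_t$, and the exact values

$$\operatorname{cut}(Y)=\min\Big\{\sum_{a\in A_t\text{ with exactly one end in }U}u_a\ :\ U\subseteq N_t,\ U\cap X_t=Y\Big\},\qquad Y\subseteq X_t.$$

The children share only boundary nodes. Hence

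$$\operatorname{cut}(Y)=\min\{\operatorname{cut}_1(U\cap X_1)+\operatorname{cut}_2(U\cap X_2):\ U\subseteq X_1\cup X_2,\ U\cap X_t=Y\},$$

and the distances follow from a shortest path computation on $X_1\cup X_2$. By the max-flow min-cut theorem, $\mu(i,j)=\min\{\operatorname{cut}(Y):i\in Y,\ j\notin Y\}$. All of this takes $2^{O(p)}$ operations per candidate. Summing over the $O(m)$ clusters, and including the generation of options, gives (8). Each stored price, distance or cut value is a sum of $O(m)$ option prices or scales, and so has polynomial length.

(c) The returned points lie in a bounded set. By (2) and continuity, each accumulation point is feasible. By (a), its cost is at most $\nu$, so it is optimal. It follows that the costs converge to $\nu$. If NOP is infeasible, there can be no accumulation point, so only finitely many runs return a point. □

REMARK 2 (*Planar Networks*). Suppose that $G$ is planar and has $k=m-|N|+1\ge1$ independent loops. Deleting leaves and suppressing nodes of degree two leaves at most $2k$ nodes. A planar graph of this order has treewidth $O(\sqrt k)$ (see Bodlaender, 1998), and hence so does $G$. The exponent in (8) is then $O(\sqrt k)$, whereas branching on the loop flows takes place in dimension $k$. □

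REMARK 3 (*One Diameter per Link*). Proposition 4 also holds if each link must be built with a single diameter. We attach to each option the cheapest such design with resistance in $[r,r']$, and omit the option if there is none. The proofs are unchanged. □

## 5. Hydraulic Accuracy of the Computed Design

Given the resistances and the source heads, the *steady state* is the solution $(q,h)$ of (1a) and (1c). It exists and is unique, since these equations are the optimality conditions of a strictly convex flow problem (Collins *et al.*, 1978). Its flow is acyclic, because the head falls in the direction of flow.

We now compare the steady state of the returned design with the computed heads. Adding the errors (2a) over all links would lose a factor of $m$, and would put $m^{O(w)}$ into the running time. The next result loses only a logarithm. Its proof adapts the Caccioppoli inequality and the logarithmic test functions of elliptic theory (Moser, 1961). For linear networks, Schild *et al.* (2018) prove a localization bound in a similar spirit.

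PROPOSITION 5. *Let $(q,h)$ and $(q',h')$ be the steady states for resistances $r$ and $r'$, with the same demands and source heads. Suppose that $|r'_a-r_a|\le\varepsilon r_a$ for all $a$, where $\varepsilon\le1/2$. Let $\Gamma\ge\max_ar_a/\min_ar_a$, and let $\Theta$ be the larger of $\max h-\min h$ and $\max h'-\min h'$. Then*

$$\max_i|h_i-h_i'|\le13\,\varepsilon\,\Theta\,\ln(1+16m^2\Gamma).$$

*Proof.* Contract every link on which both flows vanish. Its ends have equal heads in each state. A merged node is a source if it contains one, and otherwise receives the sum of the demands. We may therefore assume that $D\ne\emptyset$ and that every link has

$$M_a=\max\{|q_a|,|q'_a|\}>0.$$

Put $W_a=r_aM_a^e$, so that $0<W_a\le2\Theta$. Define $\kappa_a>0$ by

$$q_a-q_a'=\kappa_ar_a\big(\psi(q_a)-\psi(q'_a)\big),$$

taking $\kappa_a=M_a/W_a$ if the two flows agree. The secant slope of $\psi$ between two points of largest absolute value $M$ lies in $[M^{e-1}/2,\,2M^{e-1}]$. Hence

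$$M_a/2\le\kappa_aW_a\le2M_a.\tag{9}$$

For a vector $\xi$ on the links, write $\|\xi\|^2=\sum_a\kappa_a\xi_a^2$.

*An energy inequality.* Let $\varphi\ge0$ be a function on the nodes that vanishes on $S$. For $a=(i,j)$, put $\bar\varphi_a=\varphi_i+\varphi_j$. Let $\tilde h=h-\min h$ and $\zeta=\varphi^2\tilde h$. Then

$$\sum_aq_a\nabla\zeta_a=\sum_{i\in D}b_i\zeta_i\le0,\qquad\nabla\zeta_a=\frac{\varphi_i^2+\varphi_j^2}2\nabla h_a+\frac{\tilde h_i+\tilde h_j}2\,\bar\varphi_a\nabla\varphi_a.$$

Since $q_a\nabla h_a=r_a|q_a|^{e+1}$ and $(\varphi_i^2+\varphi_j^2)/2\ge\bar\varphi_a^2/4$, it follows that

$$\sum_a\bar\varphi_a^2\,r_a|q_a|^{e+1}\le4\Theta\sum_aM_a\bar\varphi_a|\nabla\varphi_a|.$$

The same inequality holds for $r'$ and $q'$. Also, $M_aW_a\le r_a|q_a|^{e+1}+2r'_a|q'_a|^{e+1}$. Thus

$$\sum_a\bar\varphi_a^2M_aW_a\le12\Theta\sum_aM_a\bar\varphi_a|\nabla\varphi_a|.$$

Using (9) on both sides, and then the Cauchy–Schwarz inequality, we get

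$$\|W\bar\varphi\|\le48\,\Theta\,\|\nabla\varphi\|.\tag{10}$$

*A formula for the error.* Fix $i_0\in D$. Let $g\ge0$ be the potential of a unit current from $i_0$ to $S$ in the linear network with conductances $\kappa_a$, where $g=0$ on $S$. Then $g_{i_0}$ is an effective resistance, so $g_{i_0}\le\sum_a1/\kappa_a$. Moreover,

$$\sum_a\kappa_a\nabla g_a\nabla\zeta_a=\zeta_{i_0}\quad\text{for every }\zeta\text{ vanishing on }S.\tag{11}$$

Take $\zeta=h-h'$. Then $\nabla\zeta_a=(q_a-q'_a)/\kappa_a+(r_a-r'_a)\psi(q'_a)$. The demands agree, so $\sum_a(q_a-q'_a)\nabla g_a=0$. Hence

$$|h_{i_0}-h'_{i_0}|\le\varepsilon\sum_a\kappa_a|\nabla g_a|W_a.\tag{12}$$

*Choice of $\varphi$.* Put $g_*=\Theta^2/\|W\|^2$ and $\varphi=\sqrt{g+g_*}-\sqrt{g_*}$. Then $\nabla g_a=(\bar\varphi_a+2\sqrt{g_*})\nabla\varphi_a$. By Cauchy–Schwarz and (10), the sum in (12) is at most

$$\|\nabla\varphi\|\big(\|W\bar\varphi\|+2\Theta\big)\le\Theta\big(48\|\nabla\varphi\|^2+2\|\nabla\varphi\|\big).\tag{13}$$

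For $s,s'>0$, we have $(\sqrt s-\sqrt{s'})^2\le\frac14(s-s')(\ln s-\ln s')$, by Cauchy–Schwarz applied to $\int u^{-1/2}du$. Applying (11) to $\zeta=\ln(1+g/g_*)$ therefore gives

$$\|\nabla\varphi\|^2\le\tfrac14\ln(1+g_{i_0}/g_*).$$

Finally, by (9) and $W_a\le2\Theta$,

$$\frac{g_{i_0}}{g_*}\le\frac4{\Theta^2}\sum_{a,a'}\frac{W_a}{M_a}M_{a'}W_{a'}=\frac4{\Theta^2}\sum_{a,a'}\Big(\frac{r_a}{r_{a'}}\Big)^{1/e}W_a^{1-1/e}W_{a'}^{1+1/e}\le16m^2\Gamma.$$

With $\lambda=\ln(1+16m^2\Gamma)>1$, the bound (13) is at most $\Theta(12\lambda+\sqrt\lambda)\le13\Theta\lambda$. Substitution in (12) proves the claim. □

Now let $\Gamma$ be the ratio of the largest to the smallest attainable resistance in NOP. Fix an integer $\lambda=O(\Lambda)$ with $\lambda\ge\ln(1+16m^2\Gamma)$.

PROPOSITION 6. *Let* NOP *be feasible, let $0<\varepsilon<1$, and run the algorithm with the tolerance $\varepsilon'=\varepsilon/(54\lambda)$. The operation count is still of the form* (8), *and the returned design $(x,y)$ costs at most $\nu$.*

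*(a) With the sources held at the computed heads, the steady state of this design satisfies* (1a)–(1c) *exactly, and violates no limit in* (1d) *by more than $\varepsilon\Delta$.*

*(b) Suppose that there is a single source $s$, and that* (1e) *holds for every acyclic flow that meets the demands. Suppose also that the limits $H_{iU}$ and $y_s^U$ are not requirements, but only bounds satisfied by some optimum of the problem without them. Then $(x,\,y_s+2\varepsilon\Delta)$ is an exactly feasible design for that problem, of cost at most $\nu+2\varepsilon\Delta c_s$.*

*Proof.* The first claims follow from Proposition 4 and $\lambda=O(\Lambda)$.

(a) Let $(x,y,q,h)$ be the computed point, and put $r=r(x)$. By (2a), we can write

$$\nabla h_a=r'_a\psi(q_a)+\beta_a,\qquad|r'_a-r_a|\le\varepsilon'r_a,\qquad|\beta_a|\le\varepsilon'\Delta/m.$$

Let $(q',h')$ and $(q^*,h^*)$ be the steady states for $r'$ and $r$, respectively, with the source heads taken from $h$.

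Put $z=h'-h$, and let $0\le\theta<\max z$. The set $Y=\{i:z_i>\theta\}$ is nonempty and contains no source, so $q$ and $q'$ have the same net flow out of $Y$. Hence some link $a$, oriented from $i\in Y$ to $j\notin Y$, has $q'_a\le q_a$. For this link, $z_i-z_j\le|\beta_a|$ and $\theta\in[z_j,z_i)$.

Thus $[0,\max z)$ is covered by intervals, at most one for each link, of total length at most $\sum_a|\beta_a|\le\varepsilon'\Delta$. The same argument applies to $-z$. Therefore $|h'_i-h_i|\le\varepsilon'\Delta$ for all $i$, and $\max h'-\min h'\le(1+4\varepsilon')\Delta\le2\Delta$.

Let $E=\max_i|h^*_i-h'_i|$. Proposition 5 gives $E\le13\lambda\varepsilon'(2\Delta+2E)$. Since $13\lambda\varepsilon'\le1/4$, we obtain $E\le52\lambda\varepsilon'\Delta$. Together with (2b), this shows that $h^*$ violates no limit by more than $(52\lambda+2)\varepsilon'\Delta\le\varepsilon\Delta$.

(b) Add $\varepsilon\Delta$ to every head in $h^*$. This preserves (1c), restores the lower head limits, and leaves the source head at most $F_s+y_s+2\varepsilon\Delta$. The flow $q^*$ is acyclic, so (1e) holds. □

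REMARK 4 (*Flow Limits*). When the flow or supply limits are real restrictions, the guarantee (2c) applies to the computed flows. Proposition 6(a) makes no claim about these limits in the true steady state. □

## 6. A Family of Hard Test Problems

The Bin Packing problem asks whether $n$ positive integers $s_1,\dots,s_n\le T$ can be divided among $k$ bins of capacity $T$. We may assume that $2\le k\le n$. The problem is NP-hard for $k=2$. Under ETH, it cannot be solved in time $2^{o(n)}T^{o(k)}$, and in particular not in time $(nT)^{o(k)}$ (Bringmann *et al.*, 2026, Theorem 1.1).

PROPOSITION 7. *Consider algorithms having the guarantee of Proposition 4(a), on instances with one source and $K=2$. Under ETH, no such algorithm runs in time $(m\Lambda/\varepsilon)^{o(w)}$. Unless* P = NP, *no such algorithm runs in time polynomial in $m$, $\Lambda$ and $\log(1/\varepsilon)$, even for $w=2$.*

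*Proof.* Given a Bin Packing instance, put

$$\xi=\frac1{8nk},\qquad\rho=36\Big(\frac{nT}\xi\Big)^2,\qquad\varepsilon=\frac1{100T}.$$

Choose a multiple $\theta$ of $1/4$ with $(T+\frac14)^e\le\theta\le(T+\frac12)^e$.

The network has one source, $k$ hubs with zero demand, and $n$ consumers with demands $s_j$. An existing pipe of resistance 1 joins the source to each hub. A new link of length 1 joins each hub to each consumer. The wide diameter has resistance 1 and cost 1 per unit length. The narrow diameter has resistance $\rho$ and cost 0 per unit length.

The source has $F=2\theta$, $y^U=0$ and supply $nT$. The flow limits are $\pm nT$. The head limits are $[\theta,2\theta]$ at the hubs and $[0,2\theta]$ elsewhere. Thus $\Delta=2\theta$, $m=k(n+1)$ and $\Lambda=O(\log(nT))$. The graph is complete bipartite with $k$ nodes on one side, so $w\le k$.

*Suppose that a packing exists.* Make the link from each consumer to the hub of its bin wide, and make the other new links narrow. This costs $n$. Consider the steady state with source head $2\theta$. No head exceeds that of the source, and no flow exceeds $nT$.

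Each node is joined to the source by at most two links of resistance 1. Hence heads differ by at most $2(nT)^2$, and every narrow link has $|q_a|^e\le\xi^2$, so $|q_a|\le\xi$. Each hub pipe and each wide link then carries at most $T+nk\xi=T+\frac18$, and loses at most $\theta$ of head. The design is feasible, and $\nu\le n$.

*Conversely, suppose that an $\varepsilon$-feasible point costs at most $n$.* By (2a) and (2b), every link has

$$r_a(x)|q_a|^e\le\frac{1+3\varepsilon}{1-\varepsilon}\Delta\le2\Delta\le9T^2.$$

Call a new link *open* if its narrow part has length at most $1/(2n+2)$. Any other new link has resistance at least $\rho/(2n+2)$, and so has $|q_a|\le\xi$. Since $k\xi<1$, each consumer has an open link. But $n+1$ open links would cost at least $n+\frac12$. Each consumer therefore has exactly one, and we assign it to the corresponding hub.

Let $q>0$ be the flow from the source to a hub that has assigned consumers. By (2a) and (2b),

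$$(1-\varepsilon)q^e\le\theta+3\varepsilon\Delta=(1+6\varepsilon)\theta.$$

Hence $q\le(1+8\varepsilon)(T+\frac12)\le T+0.62$. The total demand assigned to the hub is an integer not exceeding $q+nk\xi<T+1$. The assignment is thus a packing.

Consequently, an algorithm having the guarantee of Proposition 4(a) returns a design of cost at most $n$ exactly when a packing exists. A running time of $(m\Lambda/\varepsilon)^{o(w)}$ would solve Bin Packing in time $(nT)^{o(k)}$. For $k=2$, a running time polynomial in $m$, $\Lambda$ and $\log(1/\varepsilon)$ would solve it in polynomial time. □

## 7. Summary and Conclusions

For the pipe network design model of Sherali and Smith (1997), we have strengthened convergence in the limit to a finite guarantee at every tolerance. The work is governed by the treewidth instead of the number of loops, and depends on the magnitudes of the data only through their bit length. The guarantee on the heads carries over to the true steady state of the design. Under ETH the exponent has the best possible order, and the construction of Section 6 shows that exact solution is NP-hard already at treewidth two.

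These are worst-case results for a new algorithm, and they do not bound the size of the original branch-and-bound tree. The constants are large, and we report no computations. Two questions remain. The first is whether the cells can be generated on demand and pruned by linear programming bounds, so as to give a practical method. The second is whether $\Lambda$ can be removed from the base of the exponential factor in (8).
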